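# The best seminorm for k-nearest neighbor functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Gaussian element of a Hilbert space whose covariance eigenvalues $\lambda_j$ vary regularly with index $-\beta<-1$, and let the regression function of $Y$ on $X$ be 1-Lipschitz. We find the smallest worst-case risk that $k$-nearest neighbor regression can reach when both $k$ and the seminorm defining the neighbors are free. It is equivalent to $\lambda_{\lceil d_n\rceil}$, where $d_n=4\ln n/\ln\ln n$, and it is attained by projecting on slightly fewer than $d_n$ principal components. Without projection, the risk is larger by a factor $(\ln n)^{1-o(1)}$. An oracle that fits the seminorm to the true regression function improves on principal components by exactly the factor $(1+1/\beta)^\beta<e$. Both bounds are reached by data splitting.

## 1 Introduction

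A nearest neighbor method predicts the response attached to a new curve by averaging the responses of similar curves. For functional data, similarity has no canonical meaning. One may use the Hilbert norm, the uniform norm, a norm of a derivative, or the distance between a few coefficients. The choice of this seminorm is a basic question of the field, discussed at length in the book of Ferraty and Vieu [10]. The Hilbert norm may even fail to be consistent (Cérou and Guyader [7]; for recent developments, see Györfi, Pestov, Walk, and Weiss [12]). Biau, Bunea, and Wegkamp [2] in classification, and Laloë [13] in regression, restore consistency by keeping $d$ coefficients and selecting $d$ on a validation set. Their results leave open how large $d$ should be, what is gained, and whether another seminorm would do better.

The usual rates are governed by the distance to the neighbors (Biau, Cérou, and Guyader [3]; see Mas [15] for pointwise lower bounds). In that type of analysis, projecting costs $\sum_{j>d}\lambda_j$ and brings no visible gain (see Chagny and Roche [8] for kernel estimators). The closest lower bound we know for a projected rule is that of Gadat, Gerchinovitz, and Marteau [11]. It concerns classification in a Gaussian translation model, with a prescribed choice of $k$.

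In this paper we answer the three questions for Gaussian covariates and Lipschitz regression functions. For Brownian motion in $L^2[0,1]$, the worst-case integrated squared errors are as follows.

| Seminorm | Risk with the best $k$ |
|---|---|
| Hilbert norm | $\asymp 1/\ln n$ |
| Best projection on leading principal components | $\sim\big(\ln\ln n/(4\pi\ln n)\big)^2$ |
| Best of all seminorms | $\sim\big(\ln\ln n/(4\pi\ln n)\big)^2$ |
| Best of all seminorms, knowing the regression function | $\sim\big(\ln\ln n/(6\pi\ln n)\big)^2$ |

The main step is a dichotomy valid for every norm. Either the neighbors are pulled toward the origin, which creates a large bias, or their barycenter is close to a linear projection of the query of rank at most $(1+o(1))d_n$. For Euclidean distances, this pull is known as hubness (Radovanović, Nanopoulos, and Ivanović [17]), and it is related to the failure of the density theorem for Gaussian measures (Preiss [16]).

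Our lower bounds concern nearest neighbor rules. Estimators built on Hermite expansions can be faster; for these expansions and for the unrestricted minimax problem, see Adcock, Griebel, and Maier [1] and Liu [14].

Section 2.1 fixes the notation, Section 2.2 treats projections, and Section 2.3 treats arbitrary seminorms and data splitting. Section 3 contains the proofs.

## 2 Optimal nearest neighbor regression

### 2.1 Notation

Let $(\phi_j)_{j\ge1}$ be a complete orthonormal system of a Hilbert space $\mathcal H$, and let $\mu$ be the law of
$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\phi_j ,$$
where the *scores* $\xi_j$ are independent standard Gaussian variables and $\lambda_1\ge\lambda_2\ge\dots>0$. Write $\lambda(s)=\lambda_{\lceil s\rceil}$. We assume that, for some $\beta>1$, $\lambda(cs)/\lambda(s)\to c^{-\beta}$ as $s\to\infty$ for every $c>0$. The theorems of Potter and Karamata [4] give, for every $\varepsilon>0$ and $i\le j$,
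$$C_\varepsilon^{-1}\Big(\frac ji\Big)^{\beta-\varepsilon}\le\frac{\lambda_i}{\lambda_j}\le C_\varepsilon\Big(\frac ji\Big)^{\beta+\varepsilon},\qquad\quad \sum_{j\le D}\frac1{\lambda_j}\sim\frac{D}{(\beta+1)\lambda_D}.\tag{1}$$

Fix $\sigma\ge0$. Let $\mathcal P$ be the set of laws $\rho$ of pairs $(X,Y)$ such that $X\sim\mu$, the function $f_\rho(x)=\mathbb E[Y|X=x]$ is 1-Lipschitz on $\mathcal H$, and $\mathbb E[(Y-f_\rho(X))^4|X]\le\sigma^4$. A Lipschitz constant $L$ would multiply all asymptotic risks by $L^2$.

Denote by $x^{(d)}$ the projection of $x$ on $\mathcal H^{(d)}=\operatorname{span}(\phi_1,\dots,\phi_d)$. By a *seminorm* we mean a Borel seminorm $N$ on a Borel subspace of full measure containing the $\phi_j$, such that some $N(\phi_j)$ is positive and $N(X-X^{(d)})\to0$ a.s. This covers every nonzero continuous seminorm on $\mathcal H$. It also covers, for instance, the uniform norm on Brownian paths.

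Given independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, let $f_{n,k,N}(x)$ be the average of the $Y_i$ over the $k$ indices with the smallest $N(x-X_i)$. Its risk is
$$R_n(N,k,\rho)=\mathbb E\int\big(f_{n,k,N}-f_\rho\big)^2d\mu .$$
Throughout,
$$t=\ln n,\qquad d_n=\frac{4t}{\ln t},\qquad k_n=2^{\lceil\sqrt t\,\rceil}.$$
Constants $c,C>0$ and $o(\cdot)$ terms may depend on $(\lambda_j)$, $\sigma$ and fixed parameters such as $\varepsilon$. They never depend on $N$, $k$ or $\rho$.

### 2.2 k-nearest neighbor on principal components

For a nonempty set $S$ of indices, put
$$N_S(x)^2=\sum_{j\in S}\langle x,\phi_j\rangle^2,\qquad v_S(f)=\mathbb E\operatorname{Var}\big(f(X)\,|\,\xi_j,\ j\in S\big).$$
We write $N_d$ when $S=\{1,\dots,d\}$, so that $N_\infty$ is the Hilbert norm. No estimator depending on the coordinates in $S$ alone has risk below $v_S(f_\rho)$. Below dimension $d_n$, nearest neighbors add almost nothing to this cost.

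**Proposition 2.1** *Fix $\varepsilon\in(0,1)$. Uniformly over $\rho\in\mathcal P$ and over $S\subset[1,2d_n]$ with $1\le|S|\le(1-\varepsilon)d_n$,*
$$\sqrt{R_n(N_S,k_n,\rho)}\le\sqrt{v_S(f_\rho)}+o\big(\sqrt{\lambda(d_n)}\big).$$

The dimension $d_n$ is a sharp threshold.

**Theorem 2.1** *Let $\mathcal R_n(d)=\min_{k}\sup_{\rho\in\mathcal P}R_n(N_d,k,\rho)$ and fix $\varepsilon\in(0,1)$.*

*(i) $\mathcal R_n(d)\sim\lambda_{d+1}$, uniformly for $1\le d\le(1-\varepsilon)d_n$.*

*(ii) For some $c>0$ and all large $n$, $\mathcal R_n(d)\ge(\ln n)^c\lambda(d_n)$ for every $d\ge(1+\varepsilon)d_n$.*

*(iii) $\mathcal R_n(\infty)\asymp(\ln n)\,\lambda(\ln n)$.*

### 2.3 k-nearest neighbor with an arbitrary seminorm

Our main result lets all seminorms compete, Euclidean or not.

**Theorem 2.2** *As $n\to\infty$,*
$$\inf_{N,k}\ \sup_{\rho\in\mathcal P}R_n(N,k,\rho)\sim\lambda(d_n),\tag{2}$$
$$\sup_{\rho\in\mathcal P}\ \inf_{N,k}R_n(N,k,\rho)\sim\Big(1+\frac1\beta\Big)^{-\beta}\lambda(d_n).\tag{3}$$

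By (2) and Theorem 2.1, no seminorm fixed in advance improves on leading principal components, even in the constant. In (3), $N$ and $k$ may depend on the true regression function. The lower bound therefore also applies when they are learned from an independent sample of any size. Both lower bounds hold without noise.

To reach these values from the data, we use the splitting device of [2, 13]. Build the estimators $f_{\ell,k,N_S}$ on the first $\ell=\lceil n/2\rceil$ observations, for $S$ in a family $\mathcal S$ and $k\le\ell$ a power of 2. Let $\hat f_n$ be the one with the smallest squared error on the remaining $m=n-\ell$ observations.

**Corollary 2.1** *If $\mathcal S$ consists of the sets $\{1,\dots,d\}$ with $d\le\ln n$, then*
$$\sup_{\rho\in\mathcal P}\mathbb E\int(\hat f_n-f_\rho)^2d\mu\le(1+o(1))\,\lambda(d_n).$$
*If $\mathcal S$ consists of all nonempty subsets of $\{1,\dots,\lfloor\ln n\rfloor\}$, the bound holds with the additional factor $(1+1/\beta)^{-\beta}$.*

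These procedures use the eigenbasis, but not the eigenvalues, the noise level or the Lipschitz constant. Since the $o(1)$ terms decay slowly, the formula for $d_n$ should not replace validation in practice.

## 3 Proofs

We write $\nu g=\int g\,d\nu$, and $\mathrm{KL}$ for relative entropy. Let $\nu$ be the standard Gaussian measure $\gamma$ on $\mathbb R^M$, conditioned on a convex set of positive measure. By Caffarelli's theorem [6], $\nu$ is a 1-Lipschitz image of $\gamma$. Hence, for 1-Lipschitz $g$ and real $s$,
$$\operatorname{Var}_\nu g\le\nu|\nabla g|^2\le1,\qquad \nu e^{s(g-\nu g)}\le e^{s^2/2}.\tag{4}$$
The variational formula for entropy then gives, for every probability $\nu'$,
$$|\nu'g-\nu g|^2\le2\,\mathrm{KL}(\nu'|\nu).\tag{5}$$
For a Gaussian measure on $\mathcal H$ with covariance at most $\tau\,\mathrm{Id}$, (5) holds with $2\tau$ in place of $2$. Other standard Gaussian facts used below are in Bogachev [5].

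Given $N$ and $k$, let $r$ be the $(k+1)$-th smallest of the $N(X-X_i)$, with $r=\infty$ if $k=n$. Let $e^{-W}$ be the $\mu$-measure of the ball $\{y:N(X-y)\le r\}$. From now on, $\nu$ denotes $\mu$ conditioned on this ball, and
$$B(f)^2=\mathbb E\big(f(X)-\nu f\big)^2 .$$

**Lemma 3.1** *There are a.s. no distance ties. The variable $W$ is independent of $X$, has mean $w=\sum_{i=k+1}^n1/i\le t$ and variance at most 1, and its central moments of each order are bounded uniformly in $k,n$. Moreover $R_n(N,k,\rho)\ge B(f_\rho)^2$. If $N=N_S$, then $R_n(N,k,\rho)\le B(f_\rho)^2+C/k$.*

**Proof of Lemma 3.1** Fix $x$ with $N(x-x^{(d)})\to0$. Splitting $X$ into the independent parts $X^{(d)}$ and $X-X^{(d)}$, with $d$ large, shows that $\mathbb P(N(x-X)\le s)>0$ for all $s>0$. This function of $s$ is log-concave, because $\mu$ is, and so it is continuous on $(0,\infty)$. There is no atom at $0$, since some $N(\phi_j)$ is positive. Thus $N(x-X)$ has no atoms.

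It follows that, given $X$, $e^{-W}$ is a uniform order statistic (or equals 1, if $k=n$). So $W$ is distributed as $\sum_{i=k+1}^nE_i/i$ with independent standard exponentials $E_i$, which gives the claims on $W$.

Given $(X,r)$, the $k$ neighbors, in random order, are independent with law $\nu$. The estimator thus has conditional mean $\nu f_\rho$ and conditional variance at most $(\sigma^2+\int\|X-y\|^2\nu(dy))/k$. Finally, if a probability $\nu'$ has a $\mu$-density which is a nonincreasing function of $N_S(x-y)$, then
$$\int\|x-y\|^q\,\nu'(dy)\le\int\|x-y\|^q\,\mu(dy),\qquad q>0.\tag{6}$$
Indeed, $N_S(x-y)$ becomes stochastically smaller, while the other coordinates keep their law and stay independent of it. $\square$

We now compare $\nu$ with a Gaussian measure when $N=N_S$. The idea comes from random coding in rate-distortion theory (see Dembo and Kontoyiannis [9]). For $\theta>0$, let $Q_x$ have $\mu$-density proportional to $\exp(-\theta N_S(x-y)^2/2)$. Set
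$$a_j=\frac{\theta\lambda_j}{1+\theta\lambda_j}\mathbf 1_{j\in S},\qquad I(\theta)=\frac12\sum_j\big[-\ln(1-a_j)-a_j(1-a_j)\big].$$
A draw from $Q_X$ has scores $\zeta_j=a_j\xi_j+\sqrt{1-a_j}\,g_j$, with new independent standard Gaussians $g_j$. The function $I$ increases continuously from $0$ to $\infty$, and
$$I(\theta)\ge\tfrac34\sum_ja_j^2.\tag{7}$$

**Lemma 3.2** *Fix $\eta\in(0,1/2)$. Suppose that $w$ exceeds a large constant, and define $\theta$ by $I(\theta)=w-w^{1/2+\eta}$. Then, for every $S$ and every 1-Lipschitz $f$,*
$$\mathbb E(\nu f-Q_Xf)^2\le3w^{1/2+\eta}/\theta+Cw^{-\beta-1}.$$

**Proof of Lemma 3.2** Let $i_x=\ln(dQ_x/d\mu)$. At a draw from $Q_X$,
$$i_X=\frac12\sum_j\big[-\ln(1-a_j)+\zeta_j^2-g_j^2\big].$$
This variable has mean $I=I(\theta)$. Since $\mathbb E(\zeta_j-g_j)^2\le2a_j^2$ and $\mathbb E(\zeta_j+g_j)^2\le4$, its variance is at most $6\sum a_j^2\le8w$. It is a Gaussian polynomial of degree two, so each $L^q$ norm of $i_X-I$ is $O(\sqrt w)$.

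Put $s=w^{1/2+\eta}/4$, so that $I=w-4s$. By Markov's inequality, outside an event of probability $O(w^{-2\beta-2})$,
$$Q_X(|i_X-I|\le s)\ge\tfrac12\quad\text{and}\quad|W-w|\le s .$$
In that case $\mu(i_X\ge I-s)\ge\frac12e^{-I-s}>e^{-W}$. The set $\{i_X\ge I-s\}$ is an $N_S$-ball centered at $X$, so it contains the ball defining $\nu$. Therefore
$$\mathrm{KL}(\nu|Q_X)=W-\nu\, i_X\le6s .$$
Integrate out the coordinates outside $S$, which are independent of the others and have the same law under $\nu$ and $Q_X$. The remaining coordinates have $Q_X$-variances $\lambda_j(1-a_j)\le1/\theta$. Thus (5) gives $(\nu f-Q_Xf)^2\le12s/\theta$.

On the exceptional event, (6) gives $(\nu f-Q_Xf)^2\le4(\|X\|^2+\sum_j\lambda_j)$, and we apply the Cauchy–Schwarz inequality. $\square$

Expand a 1-Lipschitz $f$ in the orthonormal Hermite polynomials of the scores, with coefficients $c_\alpha$, and put $u_j=\lambda_j^{-1}\sum_\alpha\alpha_jc_\alpha^2$. Then
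$$\sum_ju_j\le1,\qquad v_S(f)=\sum_{\operatorname{supp}\alpha\not\subset S}c_\alpha^2\le\sum_{j\notin S}\lambda_ju_j.\tag{8}$$
The first inequality, also used in [1], follows by integrating the squared gradient of the 1-Lipschitz function $\mathbb E[f(X)|X^{(d)}]$ and letting $d\to\infty$.

**Lemma 3.3** *For every 1-Lipschitz $f$,*
$$\big(\mathbb E(f(X)-Q_Xf)^2\big)^{1/2}\le\sqrt{v_S(f)}+\theta^{-1/2}\Big[1+\Big(\sum_ja_j^2(1-a_j)\Big)^{1/2}\Big].$$

**Proof of Lemma 3.3** Let $Tf(X)$ be the conditional mean of $f$ at the point with scores $\sqrt{a_j}\,\xi_j+\sqrt{1-a_j}\,g_j$. Using the same $g_j$ for $T$ and $Q_X$, we get
$$\mathbb E(Tf(X)-Q_Xf)^2\le\sum_j\lambda_j(\sqrt{a_j}-a_j)^2\le\sum_j\lambda_ja_j(1-a_j)^2=\frac1\theta\sum_ja_j^2(1-a_j).$$
By Mehler's formula, $T$ multiplies $c_\alpha$ by $\prod_ja_j^{\alpha_j/2}$. This product is zero unless $\operatorname{supp}\alpha\subset S$, in which case
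$$\Big(1-\prod_ja_j^{\alpha_j/2}\Big)^2\le1-\prod_ja_j^{\alpha_j}\le\sum_j\alpha_j(1-a_j)\le\frac1\theta\sum_j\frac{\alpha_j}{\lambda_j}.$$
By (8), $\mathbb E(f(X)-Tf(X))^2\le v_S(f)+1/\theta$. $\square$

**Proof of Proposition 2.1** Take $k=k_n$, $\eta=\varepsilon/4$, $D=\lfloor2d_n\rfloor$, and $\theta$ as in Lemma 3.2. Then $I(\theta)\sim t$, and
$$2I(\theta)\le|S|\ln(1+\theta\lambda_D)+\sum_{j\le D}\ln(\lambda_j/\lambda_D).$$
The last sum is $O(D)=o(t)$ by (1). Hence
$$\ln(1+\theta\lambda_D)\ge\frac{(1-o(1))\ln t}{2(1-\varepsilon)},$$
so $\theta\lambda_D\ge t^{(1+\varepsilon)/2}$ for large $n$. In particular, $\sum_ja_j^2(1-a_j)\le|S|/(\theta\lambda_D)\le\sqrt t$. Lemmas 3.2 and 3.3 give
$$B(f_\rho)\le\sqrt{v_S(f_\rho)}+C\big(\lambda_Dt^{-\varepsilon/4}+t^{-\beta-1}\big)^{1/2}.$$
Since $\lambda_D\asymp\lambda(d_n)=t^{-\beta+o(1)}$, Lemma 3.1 completes the proof. $\square$

**Proof of Theorem 2.1** For $S=\{1,\dots,d\}$, (8) gives $v_S(f)\le\lambda_{d+1}$, with equality for $f=\langle\cdot,\phi_{d+1}\rangle$. Thus (i) follows from Proposition 2.1.

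Now let $(1+\varepsilon)d_n\le d\le\infty$ and let $k$ be arbitrary. Set $\eta=\varepsilon/(6+6\varepsilon)$, and let $w_0$ be a large fixed integer.

Suppose first that $w\le w_0$. By (5), the means $b_j$ of the scores under $\nu$ satisfy $\sum_jb_j^2\le2W$. So $\mathbb Eb_j^2\le1/4$ for some $j\le8w_0$, and $f=\langle\cdot,\phi_j\rangle$ has $B(f)^2\ge\lambda_{8w_0}/4$. This constant exceeds the claimed lower bounds for large $n$.

Suppose next that $w>w_0$. Take $\theta$ as in Lemma 3.2, and put
$$p=\#\{j\ge1:\theta\lambda_j\ge1\},\qquad q=\min(d,p).$$
By (7) and (1),
$$\frac{3q}{16}\le I(\theta)\le\sum_{j\le p}\ln\Big(1+\frac{\lambda_j}{\lambda_{p+1}}\Big)+C\sum_{j>p}\Big(\frac{\lambda_j}{\lambda_{p+1}}\Big)^2\le C(p+1).$$
Hence $q\le Cw$ and $p\ge cw$. Consider the 1-Lipschitz function
$$f(x)=q^{-1/2}\sum_{q/2<j\le q}|\langle x,\phi_j\rangle| .$$
For these $j$ we have $\lambda_j\asymp\lambda_q$ and $\mathbb E\zeta_j^2=1-a_j(1-a_j)\le1-c/(\theta\lambda_q)$. Therefore
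$$\big(\mathbb Ef(X)-\mathbb EQ_Xf\big)^2\ge c\kappa/\theta,\qquad\text{where }\kappa=q/(\theta\lambda_q).$$

If $q=p$, then $\kappa\asymp w$ and $1/\theta\asymp\lambda(w)$. So $\kappa/\theta\ge ct\lambda(t)$ by (1).

If $q=d<p$, then $t\ge I(\theta)\ge\frac d2(\ln(\theta\lambda_d)-\frac14)$, whence $\theta\lambda_d\le Ct^{1/2-3\eta}$. Also $d_n\le d\le Cw\le Ct$. For large $n$ we get $\kappa\ge t^{1/2+2\eta}$ and $\kappa/\theta\ge ct^{5\eta}\lambda(t)$.

In both cases, the bound of Lemma 3.2 is an arbitrarily small fraction of $\kappa/\theta$ once $w_0$ and $n$ are large. Thus $B(f)^2\ge c\kappa/\theta$. As $\lambda(t)=t^{-o(1)}\lambda(d_n)$, this proves (ii).

For $d=\infty$ only the case $q=p$ occurs, which gives the lower bound in (iii). For the upper bound take $k=k_n$. Then $1/\theta\asymp\lambda(t)$ and $v_S=0$, so Lemmas 3.1–3.3 and (7) bound the risk by $Ct\lambda(t)$. $\square$

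The lower bounds in Theorem 2.2 rest on two lemmas about an arbitrary norm on $\mathbb R^M$. Here we use score coordinates: $\mu$ becomes $\gamma$, the query is $\xi\sim\gamma$, and $|\cdot|$, $\langle\cdot,\cdot\rangle$ are Euclidean.

For $0<s\le\infty$, let $e^{-\psi_s(x)}$ be the $\gamma$-measure of the ball with center $x$ and radius $s$ for the given norm. Let $\nu_{x,s}$ be $\gamma$ conditioned on this ball, and let $b_s(x)$ be its barycenter. By (5), for 1-Lipschitz $g$,
$$|\nu_{x,s}g-\nu_{x,s'}g|^2\le2|\psi_s(x)-\psi_{s'}(x)|,\qquad|b_s(x)-b_{s'}(x)|^2\le2|\psi_s(x)-\psi_{s'}(x)|.\tag{9}$$
Writing $y=x+u$ and differentiating under the integral gives
$$\nabla\psi_s=b_s,\qquad\nabla_x(\nu_{x,s}g)=\nu_{x,s}(\nabla g)-\operatorname{Cov}_{\nu_{x,s}}(g,y).\tag{10}$$
By (4), $x\mapsto\nu_{x,s}g$ is thus 2-Lipschitz, and the symmetric matrix $\nabla b_s(x)=\mathrm{Id}-\operatorname{Cov}(\nu_{x,s})$ lies between $0$ and $\mathrm{Id}$. Since balls are symmetric, $b_s$ is odd.

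**Lemma 3.4** *Fix $s$ and an orthogonal projection $P$ of rank $D$. Let $H=\mathbb E\nabla b_s(\xi)$ and $\Delta=\operatorname{tr}P(H-H^2)$. Then*
$$\mathbb E|P(b_s(\xi)-H\xi)|^2\le\Delta/2,\qquad\mathbb E\int|Py|^2\,\nu_{\xi,s}(dy)\le D-\Delta/2 .$$
*For $0<\delta<1/e$, the matrix $H$ has at most $2\,\mathbb E\psi_s(\xi)/(\ln(1/\delta)-1)$ eigenvalues in $[1-\delta,1]$.*

**Proof of Lemma 3.4** For a unit vector $v$, the function $g(x)=\langle v,b_s(x)-Hx\rangle$ has mean zero and mean gradient zero under $\gamma$. Its Hermite expansion therefore has no terms of degree below two. Using $(\nabla b_s)^2\le\nabla b_s$, we obtain
$$\mathbb Eg^2\le\tfrac12\mathbb E|\nabla g|^2=\tfrac12\big(\mathbb E|\nabla b_s\,v|^2-|Hv|^2\big)\le\tfrac12\langle v,(H-H^2)v\rangle .$$
Since $g$ is orthogonal to linear functions,
$$\mathbb E\int\langle v,y\rangle^2\nu_{\xi,s}(dy)=1-\langle v,Hv\rangle+|Hv|^2+\mathbb Eg^2\le1-\tfrac12\langle v,(H-H^2)v\rangle .$$
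Summing over an orthonormal basis of the range of $P$ proves the two inequalities.

The Gaussian law maximizes entropy at a given covariance. With $\Sigma=\operatorname{Cov}(\nu_{x,s})$, this yields
$$\psi_s(x)=\mathrm{KL}(\nu_{x,s}|\gamma)\ge\tfrac12(\operatorname{tr}\Sigma-M-\ln\det\Sigma).$$
The right side is convex in $\Sigma$. Hence $2\mathbb E\psi_s(\xi)\ge\sum_i(c_i-1-\ln c_i)$, where the $c_i$ are the eigenvalues of $\mathrm{Id}-H$. Every term is nonnegative, and those with $c_i\le\delta$ are at least $\ln(1/\delta)-1$. $\square$

The radius $r$ of the nearest neighbor rule depends on the query, so Lemma 3.4 does not apply to it directly. The next lemma, which is the dichotomy announced in the introduction, removes this difficulty. Recall that $\nu=\nu_{\xi,r}$, and put $b=b_r(\xi)$.

**Lemma 3.5** *Let $P$ be an orthogonal projection of rank $1\le D\le t$. For large $n$, one of the following holds.*

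*(A) With probability at least $1/2$, $\ |P\xi|-\int|Py|\,\nu(dy)\ge(\ln t)^5$.*

*(B) There is a deterministic orthogonal projection $\Pi$ of rank at most $(1+o(1))d_n$ such that $\mathbb E|P(b-\Pi\xi)|^2=o(d_n)$.*

*Moreover, $\mathbb P(|\langle v,b\rangle|>\ln t)=o(1)$ for every unit vector $v$. All estimates are uniform in $M$, the norm, $k$, $P$ and $v$.*

**Proof of Lemma 3.5** The function $s\mapsto\mathbb E\psi_s(\xi)$ is finite and decreases continuously from $\infty$ to $0$. For integers $j\ge0$, define $s_j$ by $\mathbb E\psi_{s_j}(\xi)=j$, with $s_0=\infty$. We abbreviate the subscript $s_j$ to $j$. Let $J$ be the random index with $\psi_J(\xi)\le W<\psi_{J+1}(\xi)$, and set
$$\mathcal J=\{j\ge0:|j-w|\le t^{3/4}\}.$$
By (4), (10), and (9) with $s'=\infty$, we have $\operatorname{Var}\psi_j(\xi)\le\mathbb E|b_j(\xi)|^2\le2j$. So $W-\psi_j(\xi)$ has mean $w-j$ and variance at most $1+2j$. Chebyshev's inequality at the two ends of $\mathcal J$ gives $\mathbb P(J\notin\mathcal J)=O(t^{-1/2})$. By (9), we also have
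$$\mathbb E|b-b_j(\xi)|^2\le2\,\mathbb E|W-\psi_j(\xi)|=O(t^{3/4}),\qquad j\in\mathcal J.\tag{11}$$

Introduce
$$G_j=\sqrt{2(\psi_{j+1}-\psi_j)},\qquad F_j(x)=|Px|-\int|Py|\,\nu_{x,j}(dy).$$
We have $\mathbb EG_j(\xi)^2=2$, and $|\nabla G_j|=|b_{j+1}-b_j|/G_j\le1$ by (9). The function $F_j$ is 3-Lipschitz, and $\langle v,b_j\rangle$ is 1-Lipschitz with mean zero. By Gaussian concentration and a union bound, with probability $1-o(1)$ we have $J\in\mathcal J$ and, for all $j\in\mathcal J$,
$$G_j(\xi)\le\tfrac12\ln t,\qquad|\langle v,b_j(\xi)\rangle|\le\tfrac12\ln t,\qquad|F_j(\xi)-\mathbb EF_j(\xi)|\le\ln t.\tag{12}$$
Also, (9) gives $|\nu g-\nu_{\xi,J}g|\le G_J(\xi)$ for 1-Lipschitz $g$. This proves the assertion on $\langle v,b\rangle$.

Let $H_j,\Delta_j$ be given by Lemma 3.4 at radius $s_j$. Suppose that $\Delta_j>\sqrt t(\ln t)^6$ for all $j\in\mathcal J$. Then
$$\mathbb EF_j(\xi)\ge\sqrt D-1-\sqrt{D-\Delta_j/2}\ge\frac{\Delta_j}{4\sqrt D}-1\ge\frac{(\ln t)^6}4-1,$$
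and (A) follows from (12).

Otherwise, choose $j\in\mathcal J$ with $\Delta_j\le\sqrt t(\ln t)^6$. Put $\delta=t^{-1/2}(\ln t)^8$, and let $\Pi$ be the spectral projection of $H_j$ on $[1-\delta,1]$. By Lemma 3.4,
$$\operatorname{rank}\Pi\le\frac{2(t+t^{3/4})}{\ln(1/\delta)-1}=(1+o(1))d_n .$$
For $h\in[0,1]$ we have $(h-\mathbf 1_{h\ge1-\delta})^2\le h(1-h)/\delta$. Hence
$$\mathbb E|P(H_j-\Pi)\xi|^2\le\Delta_j/\delta\le t/(\ln t)^2=o(d_n).$$
Together with (11) and the first inequality of Lemma 3.4, this gives (B). $\square$

**Proof of Theorem 2.2**

*Step 1: upper bounds.* The upper bound in (2) follows from Theorem 2.1(i) by letting $\varepsilon\to0$.

For (3), fix a small $\varepsilon>0$ and set
$$d=\lfloor(1-\varepsilon)d_n\rfloor,\qquad D=\lfloor(1-2\varepsilon)(1+1/\beta)d_n\rfloor,\qquad p_j=(1-\lambda_D/\lambda_j)_+ .$$
By (1), $\sum_jp_j\sim D\beta/(\beta+1)$, so $\sum_jp_j\le d$ for large $n$. Given $f$, let $S$ consist of the $d$ indices $j\le D$ with the largest $\lambda_ju_j$. The $p_j$ lie in $[0,1]$ and vanish for $j>D$, so $\sum_{j\in S}\lambda_ju_j\ge\sum_jp_j\lambda_ju_j$. By (8),
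$$v_S(f)\le\sum_j(1-p_j)\lambda_ju_j\le\lambda_D .$$
Apply Proposition 2.1 and let $\varepsilon\to0$.

*Step 2: reduction to finite dimension.* For the lower bounds we take $Y=f(X)$. Fix $n,k$ and a seminorm $N$, and set $N^M(x)=N(x^{(M)})+\|x^{(M)}\|/M$. This is a norm on $\mathcal H^{(M)}$, and $N^M(X-X_i)\to N(X-X_i)$ a.s. As there are no ties, the two sets of neighbors a.s. coincide for large $M$. The errors are bounded by $\max_i\|X-X_i\|$, so the risks converge, uniformly over 1-Lipschitz $f$.

It therefore suffices to bound $B(f)$ from below for norms on $\mathbb R^M$, uniformly in $M\ge D$, using functions of the first $D$ scores. If such a function is 1-Lipschitz for $|\cdot|$, then its product with $\sqrt{\lambda_D}$ is 1-Lipschitz on $\mathcal H$.

*Step 3: lower bound in (2).* Let $P$ project on the first $D=\lceil(1+\varepsilon)d_n\rceil$ coordinates, and apply Lemma 3.5. In case (A), $f(y)=\sqrt{\lambda_D}|Py|$ has $B(f)^2\ge\lambda_D(\ln t)^{10}/2$.

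In case (B), the space $\operatorname{range}P\cap\ker\Pi$ has dimension $q\ge(\varepsilon-o(1))d_n$. For an orthonormal basis $(v_i)$ of this space,
$$\sum_{i\le q}\mathbb E\langle v_i,b\rangle^2\le\mathbb E|P(b-\Pi\xi)|^2=o(q).$$
So $\mathbb E\langle v_i,b\rangle^2=o(1)$ for some $i$, and $f(y)=\sqrt{\lambda_D}\langle v_i,y\rangle$ has $B(f)^2\ge(1-o(1))\lambda_D$. Let $\varepsilon\to0$.

*Step 4: one function for all seminorms.* For (3), $f$ may not depend on the norm. We use a linear form whose direction rotates rapidly with the first few scores.

Fix an even integer $q>4/(\beta-1)$, and take an even $D\sim(1+1/\beta)d_n$. Write $y^\circ=(y_1,\dots,y_q)$, and let $P$ project on the coordinates $q+1,\dots,D$. Put $\Omega=\lceil t^{1/q}\rceil$ and $\mathbb T=[0,2\pi/\Omega]^q$. We identify $s\in\mathbb T$ with $(s,0,\dots,0)\in\mathbb R^M$, and write $\operatorname{av}_s$ for the average over $\mathbb T$.

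Choose $(D-q)/2$ distinct vectors $\omega\in\{1,\dots,\Omega\}^q$. List the pairs
$$\sqrt2\cos(\Omega\langle\omega,s\rangle),\qquad\sqrt2\sin(\Omega\langle\omega,s\rangle)$$
consecutively as $e_{q+1}(s),\dots,e_D(s)$. These functions are orthonormal and centered on $\mathbb T$. The vector $e(s)\in\operatorname{range}P$ satisfies $|e(s)|^2=D-q$ and $e(s+u)=A(u)e(s)$, where $A(u)$ is an orthogonal matrix, periodic and $C\Omega^2$-Lipschitz in $u$. Define
$$F(y)=\kappa\langle e(y^\circ),y\rangle,\qquad\kappa^2=\Big(\sum_{j\le D}\lambda_j^{-1}\Big)^{-1}\sim\frac{(\beta+1)\lambda_D}D .$$
On the convex set $\mathcal C=\{|Py|\le10\sqrt t\}$, the squared gradient of $F$ for the Hilbert norm is at most
$$\kappa^2\Big(\sum_{j\le D}\lambda_j^{-1}+\lambda_D^{-1}\Big)+C\kappa^2tD\Omega^4=1+o(1)+O(\lambda_Dt^{1+4/q})=1+o(1).$$
The first term uses $\cos^2+\sin^2=1$ in each pair, and the second bounds the derivatives in $y^\circ$.

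Extend $F|_{\mathcal C}$ to a function of the first $D$ scores with the same Lipschitz constant, and truncate it at $\pm\tau$, where $\tau=\sqrt{\lambda_D}(\ln t)^3$. Call the result $\tilde F$, and put
$$f(y)=\tilde F(y)+\frac{\sqrt{\lambda_D}}{\ln t}\,|Py| .$$
This function is $(1+o(1))$-Lipschitz on $\mathcal H$, and it does not depend on $M$, the norm or $k$. Since $\lambda_D\sim(1+1/\beta)^{-\beta}\lambda(d_n)$, it remains to prove
$$B(f)^2\ge(1-o(1))\lambda_D.\tag{13}$$
Apply Lemma 3.5 to $P$. In case (A), $f(\xi)-\nu f\ge\sqrt{\lambda_D}(\ln t)^4-2\tau$ with probability at least $1/2$, so (13) holds.

*Step 5: proof of (13) in case (B).* Let $V$ be a random vector in $\operatorname{range}P$ with $\mathbb Ee^{\langle v,V\rangle}\le e^{|v|^2/2}$ for all $v$. For any fixed $v\in\operatorname{range}P$,
$$\mathbb E\sup_u|\langle A(u)v,V\rangle|\le C|v|\sqrt{\ln t}.\tag{14}$$
Indeed, a $t^{-2}$-net of $\mathbb T$ has $t^{O(1)}$ points, so the subgaussian maximal inequality gives this bound on the net. Passing to all $u$ costs at most $C\Omega^2t^{-2}|v|\,\mathbb E|V|\le C|v|$.

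Set $z=P(\mathrm{Id}-\Pi)\xi$. It is independent of $\Pi\xi$, and $|z|^2$ has mean between $D-q-\operatorname{rank}\Pi$ and $D$, and variance at most $2D$. By Lemmas 3.1 and 3.5, (14) and Markov's inequality, the following hold on an event $\mathcal G$, determined by $(\xi,W)$, of probability $1-o(1)$:
$$\begin{gathered}W\le2t,\qquad\xi\in\mathcal C,\qquad|\xi^\circ|+|b^\circ|\le C\ln t,\qquad|P(b-\Pi\xi)|=o(\sqrt D),\\(1-o(1))(D-d_n)\le|z|^2\le2D,\\\sup_s|\langle z,e(s)\rangle|+\sup_u|\langle A(u)z,\Pi\xi\rangle|\le\sqrt D\ln t.\end{gathered}\tag{15}$$

For a given value of $W$, let $\nu_x$ be $\gamma$ conditioned on the ball of mass $e^{-W}$ centered at $x$, and put $\mathcal E(x)=f(x)-\nu_xf$. Then $B(f)^2=\mathbb E\,\mathcal E(\xi)^2$. Fix an outcome in $\mathcal G$ and write $x=\xi$. We shall bound $\operatorname{av}_s\mathcal E(x+s)^2$ from below.

Let $\nu^s$ be the image of $\nu_{x+s}$ under $y\mapsto y-s$, and let $\varphi$ be the density of $\gamma$. The probabilities $\nu^s$ and $\nu=\nu_x$ have densities $e^W\varphi(y+s)$ and $e^W\varphi(y)$ on two balls centered at $x$. Whichever ball is larger, their total variation distance is at most
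$$\int\big|e^{-\langle s,y\rangle-|s|^2/2}-1\big|\,\nu(dy)\le\frac{C\ln t}\Omega ,$$
by (4), $|s|\le C/\Omega$ and $|b^\circ|\le C\ln t$. So the means of $\tilde F(\cdot+s)$ under these two measures differ by $O(\tau\ln t/\Omega)=o(\sqrt{\lambda_D})$. The function $|Py|$ has variance at most 1 under both, so its means differ by $O(1)$, by Chebyshev's inequality. Since $Ps=0$, we obtain, uniformly in $s\in\mathbb T$,
$$\mathcal E(x+s)=K+\tilde F(x+s)-\int\tilde F(y+s)\,\nu(dy)+o(\sqrt{\lambda_D}),\tag{16}$$
where $K$ does not depend on $s$.

We test (16) against $g(s)=\langle z,e(x^\circ+s)\rangle$. This function satisfies $\operatorname{av}_sg=0$, $\operatorname{av}_sg^2=|z|^2$ and $\sup|g|\le\sqrt D\ln t$. For $y\in\mathcal C$,
$$\operatorname{av}_s|\tilde F-F|(y+s)\le\frac{\operatorname{av}_sF(y+s)^2}{\tau}=\frac{\kappa^2|Py|^2}\tau\le\frac{C\sqrt{\lambda_D}}{(\ln t)^2}.$$
For $y\notin\mathcal C$ this average is at most $\tau+\kappa|Py|$. Its $\nu$-integral over the complement of $\mathcal C$ is $O(e^{-t})$, because $\nu\le e^{2t}\gamma$. Replacing $\tilde F$ by $F$ thus changes the tested expression by $o(\sqrt{D\lambda_D})=o(\kappa D)$.

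By orthonormality, $\operatorname{av}_s\,g(s)F(y+s)=\kappa\langle A(y^\circ-x^\circ)z,y\rangle$. Consequently
$$\operatorname{av}_s\,g(s)\mathcal E(x+s)=\kappa\Big[\langle z,x\rangle-\int\langle A(y^\circ-x^\circ)z,y\rangle\,\nu(dy)+o(D)\Big].$$
By (15), $\langle z,x\rangle=|z|^2+\langle z,\Pi x\rangle=|z|^2+o(D)$. In the integral, write
$$y=\Pi x+(b-\Pi x)+(y-b).$$
The first two terms contribute $o(D)$ by (15). The third contributes $O(\sqrt{D\ln t})$, by (4) and by (14) applied to $V=P(y-b)$ under $\nu$. The bracket therefore equals $|z|^2+o(D)$.

As $|z|^2\asymp D$, the Cauchy–Schwarz inequality gives, on $\mathcal G$,
$$\operatorname{av}_s\mathcal E(\xi+s)^2\ge(1-o(1))\kappa^2|z|^2\ge(1-o(1))\kappa^2(D-d_n)=(1-o(1))\lambda_D .$$
Finally, $\varphi(x+s)\ge(1-o(1))\varphi(x)$ when $|x^\circ|\le C\ln t$ and $s\in\mathbb T$. Since $W$ is independent of $\xi$, a change of variable shows that
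$$B(f)^2\ge(1-o(1))\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathcal E(\xi+s)^2\big]$$
for every $s\in\mathbb T$. Averaging over $s$ proves (13). $\square$

**Proof of Corollary 2.1** There are at most $K=n^{\ln2}(1+\log_2n)$ candidates $g$. Jensen's inequality and (6) give $\mathbb E(g(X)-f_\rho(X))^4\le C$ for each of them.

Let $Z_g$ be the validation average of $(Y-g(X))^2-(Y-f_\rho(X))^2$. Given the training set, its mean is $L_g=\int(g-f_\rho)^2d\mu$, and the moment bounds give $\mathbb E(Z_g-L_g)^2\le C/m$. Since $\hat f_n$ minimizes $Z_g$,
$$\mathbb EL_{\hat f_n}\le\min_g\mathbb EL_g+2\,\mathbb E\max_g|Z_g-L_g|\le\min_g\mathbb EL_g+C\sqrt{K/m}.$$
The last term is $O(n^{-1/7})=o(\lambda(d_n))$. For large $n$ we have $2d_\ell\le\ln n$. The candidates then include the estimators used for Theorem 2.1(i) at sample size $\ell$ and, for the second family, those of Step 1. As $d_\ell\sim d_n$, both bounds follow. $\square$
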